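# The number of coarsest-level solves required by local multilevel methods for periodic diffusion problems

Claude

*Autonomous unpublished manuscript*

## Abstract

When the coarsest-level problem of a multigrid method is large, each solve on that level is an expensive global operation. It is natural to try to save such solves by making them more accurate and by doing more local work between them.

In this paper we determine how many solves can be saved for linear finite element discretizations of periodic diffusion problems, in the limit of a large coarsest-level problem. We consider methods that alternate $n$ rounds of exact Galerkin solves with operations on gradient and flux fields that have bounded range and bounded Lipschitz constant. These operations may be nonlinear, may vary in space, and may be designed with full knowledge of the matrix. We prove that the infimum of their worst-case relative energy errors is
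$$\frac{2\rho^n}{1+\rho^{2n}},\qquad \rho=\frac{\sqrt K-1}{\sqrt K+1},$$
where $K$ is the relative condition number of the $d\times d$ homogenized tensors of the finest and coarsest levels. An accelerated cycle with approximate solves comes arbitrarily close to this value. As a consequence, no such method is robust simultaneously in the coefficient jumps, the number of levels, and the size of the coarsest-level problem. For the two-dimensional Poisson problem, where $K=1$, we prove matching bounds of the form $(\mathrm{const}/R^2)^n$ for linear translation-invariant methods of range $R$.

## 1. Introduction

A multigrid cycle combines two kinds of operations. Smoothing and grid transfer involve only nearby unknowns, while the coarsest-level solve couples the whole domain. If the coarsest mesh has to resolve many features of the material, that solve is large. On parallel computers it can limit the performance of the entire method [2, 3].

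Vacek, Carson, and Soodhalter [1] studied how far the accuracy of this solve can be relaxed. Their benchmark is the number of cycles needed by the V-cycle with exact solves. Other analyses of approximate coarse solvers [4, 5, 6] also concern a prescribed cycle. This leaves the benchmark itself in question. A better smoother, a nonlinear or learned update, or several right-hand sides per visit might extract much more from an accurate solve than a V-cycle does. To exclude this, one needs a lower bound for all such methods at once.

Some related facts are known. Fourier analysis shows that a given linear cycle is slow on smooth components for which the coarse and fine symbols disagree [7]. Scaling the correction can help [7, 8], and homogenization has been used to construct better coarse matrices [9, 10, 11]. The Chebyshev bound is sharp for conjugate gradients [12]. It also limits general algorithms that access an *unknown* matrix through products [13], but that argument does not apply to an explicit matrix known to the designer. Lower bounds for Lipschitz iterations with random matrices have been obtained in statistical estimation [14]. We know of no earlier lower bound on the number of coarse solves that covers arbitrary nonlinear local processing for a fixed discretization.

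In this paper we prove such a bound for every periodic scalar diffusion problem discretized by linear elements, and we show that it is sharp. The bound is asymptotic in the size of the coarsest-level problem. It therefore concerns guarantees that are uniform in that size, as in [1]. It assumes that the solves use the Galerkin matrix and that the remaining operations act on gradients and fluxes with bounded range and Lipschitz constant. A limited amount of global information, such as Krylov coefficients, is allowed.

The main observation is that a stable local method cannot adapt to all length scales at once. At most scales, its linearization depends on the direction of a long wave only through a polynomial of degree $2n$. The exact solution depends on the direction through a rational function. A Gaussian right-hand side spread over many scales turns this discrepancy into a lower bound for the nonlinear method. The proof uses the Bloch wave description of homogenization [15], a pigeonhole argument over scales of the kind used in quantitative ergodic theory [16], and Gaussian concentration [17].

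Section 2 defines the problems and methods. The lower bound is derived in Section 3 and the matching cycle in Section 4. Section 5 treats coefficient jumps, and Section 6 treats the Poisson problem for a narrower class of methods. Section 7 lists open problems.

## 2. Notation and motivating example

Let $d\ge2$ and $Y=[0,1]^d$. We consider nested, conforming, $\mathbb Z^d$-periodic simplicial meshes of $\mathbb R^d$ on levels $0,\dots,J$, such that $Y$ is a union of simplices of level $0$. The coefficient $a>0$ is periodic and constant on each simplex of level $J$. These data are fixed, and the domain $\Omega=(0,L)^d$ grows with the integer $L$.

Let $V_j$ be the continuous piecewise affine functions of level $j$ that vanish on $\partial\Omega$. We identify functions with their coefficient vectors. We solve $Au=b$ in $V_J$, where
$$\|u\|_A^2=\int a|\nabla u|^2 .$$
The coarsest-level matrix is $A_0=P^\top AP$, where $P$ is the inclusion of $V_0$ in $V_J$. Its dimension is of order $L^d$.

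Let $H$ be the space of vector fields on $Y$ that are constant on the finest simplices, with inner product $\int_Y aF\cdot F'$. Let $\mathcal H$ be the corresponding space on $\Omega$; it consists of one copy of $H$ for each cell $Y+z$. Denote by $\Pi_j$ the orthogonal projection of $\mathcal H$ onto $\nabla V_j$.

Every right-hand side can be written as $b(v)=\langle F,\nabla v\rangle$ with $F\in\mathcal H$, and then $\nabla u=\Pi_JF$. The residual of an approximation $\hat u$ is represented by $F-\nabla\hat u$. The gradient of its exact coarsest-level correction is $\Pi_0(F-\nabla\hat u)$. Thus a coarsest-level solve is an application of $\Pi_0$.

### 2.1. Local methods

A map between tuples of fields has *range $R$* if its output on the cell $Y+z$ depends only on its input on cells $Y+z'$ with $|z-z'|_\infty\le R$. For $1\le m\le q$, let $\Theta:\mathcal H^q\to\mathcal H^q$ apply $\Pi_0$ to the first $m$ fields and leave the others unchanged. This is one *round* of $m$ simultaneous solves.

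**Definition 2.1.** Fix $n\ge1$ and $m,q,R,\Lambda$, independently of $L$. A *local method with $n$ rounds* consists, for each $L$, of the following.

1. A finite set $\mathcal S$ with $\ln|\mathcal S|=o(L^d)$.
2. For each $s\in\mathcal S$, a composition
$$\Psi_s=\Phi_n^s\circ\Theta\circ\Phi_{n-1}^s\circ\cdots\circ\Theta\circ\Phi_0^s:\mathcal H\to\mathcal H,$$
where each $\Phi_i^s$ has range $R$, is $\Lambda$-Lipschitz, and maps zero to zero.
3. An arbitrary selection $F\mapsto s(F)$ such that $\Psi_{s(F)}(F)=\nabla\hat u$ for some $\hat u\in V_J$.

Its *error* $\theta_L$ is the least constant such that $\|u-\hat u\|_A\le\theta_L\|u\|_A$ for all $F$.

The maps may differ from cell to cell and may result from an unlimited setup computation. The selection gives the method $o(L^d)$ bits of arbitrary global information about the right-hand side. The fields left unchanged by $\Theta$ provide memory.

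For example, a Richardson step adds to $\nabla\hat u$ a multiple of $\nabla\nabla^*(F-\nabla\hat u)$, where $\nabla^*$ maps a field to its load vector. This operation is local and uniformly bounded. The same holds for Jacobi, multicolor Gauss–Seidel, polynomial, and patch smoothing on any level. Hence V- and W-cycles with these smoothers are local methods.

Our lower bound will not depend on $R$ or $\mathcal S$, so it extends by approximation in two ways. Bounded Krylov coefficients can be rounded and included in $s(F)$. The matrix of a lexicographic Gauss–Seidel sweep has exponentially decaying entries and can be truncated.

### 2.2. Homogenized tensors

For $j\in\{0,J\}$, define the symmetric positive definite $d\times d$ matrix $\Sigma_j$ by
$$p^\top\Sigma_jp=\min_\chi\int_Ya|p+\nabla\chi|^2,\qquad p\in\mathbb R^d. \tag{2.1}$$
The minimum is over periodic finite element functions of level $j$. We denote the minimizing field $p+\nabla\chi$ by $g_j(p)$; it is linear in $p$.

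Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $\Sigma_0^{-1}\Sigma_J$, and set
$$K=\frac{\mu_{\max}}{\mu_{\min}},\qquad \rho=\frac{\sqrt K-1}{\sqrt K+1},\qquad \tau_n(K)=\frac{2\rho^n}{1+\rho^{2n}}. \tag{2.2}$$
We use the following classical fact. Consider the degree-$n$ Chebyshev polynomial of a positive interval with endpoint ratio $K>1$, normalized to one at zero. Its maximum modulus on the interval is $\tau_n(K)$, and this is attained with alternating signs at $n+1$ points, including the endpoints.

### 2.3. Motivating example

The jump problem in [1] has two highly conducting squares that touch at a corner. We consider a periodic variant for $d=2,3$.

Divide $Y$ into $3^d$ equal cubes. Put $a=\alpha\ge1$ on the three cubes along the main diagonal and $a=1$ elsewhere. On level $j$, use the Kuhn triangulation of the grid of width $2^{-j}/3$.

The coarsest mesh resolves every jump. It nevertheless overestimates the conductance of the point contacts, and so it misrepresents even arbitrarily long waves. Exact coarsest-level solves do not remove this defect. This suggests two questions.

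1. How much can a local method gain from $n$ rounds of exact solves?
2. Is the same gain available from approximate solves?

## 3. Lower bound for local methods

We fix a local method with $n$ rounds. We may assume $K>1$, since $\tau_n(1)=0$.

### 3.1. Solves at low frequencies

Let $\Pi_j^{\rm per}$ be the projection obtained by imposing periodic instead of Dirichlet conditions on $\Omega$. The Dirichlet space is a subspace of the periodic space of codimension $O(L^{d-1})$. Hence
$$\Pi_j^{\rm per}-\Pi_j\ \text{ is an orthogonal projection of rank }O(L^{d-1}). \tag{3.1}$$

We take the discrete Fourier transform in the cell index. The *grid frequencies* are $\xi\in(2\pi/L)\mathbb Z^d$ modulo $2\pi\mathbb Z^d$, and $|\xi|$ denotes the distance to $2\pi\mathbb Z^d$. Under this transform, $\Pi_j^{\rm per}$ becomes multiplication by a matrix $\Pi_j(\xi)$. This matrix is defined for every real $\xi$. It projects the complexification of $H$ onto the gradients of level-$j$ functions satisfying
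$$v(x+z)=e^{i\xi\cdot z}v(x),\qquad z\in\mathbb Z^d .$$

Let $v_1=1,v_2,\dots$ be a basis of the periodic level-$j$ functions. The nodal interpolants of $e^{i\xi\cdot x}v_l$ form a basis of the space just described. If $|\xi|>0$, that space contains no nonzero constant, so their gradients are independent. Therefore $\Pi_j(\xi)$ is continuous for $|\xi|>0$.

Now let $\xi=t\omega$ with $\omega\ne0$ and $t\to0$. The first gradient, divided by $it$, tends to the constant field $\omega$. The others tend to $\nabla v_l$. These limits are independent, because periodic gradients have zero mean. Since $g_j(\omega)=(I-\Pi_j(0))\omega$, we obtain
$$\Pi_j(t\omega)\longrightarrow \overline\Pi_j(\omega):=\Pi_j(0)+\frac{g_j(\omega)g_j(\omega)^*}{\omega^\top\Sigma_j\omega}. \tag{3.2}$$
On the ellipsoid $\omega^\top\Sigma_0\omega=1$, the matrix $\overline\Pi_0(\omega)$ is thus a polynomial of degree two in $\omega$.

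### 3.2. Choice of directions and frequencies

Let $p_1,p_2$ be $\Sigma_0$-orthonormal eigenvectors of $\Sigma_0^{-1}\Sigma_J$ for $\mu_{\max}$ and $\mu_{\min}$. To each $y\in[0,1]$ we associate the four directions
$$\omega=\pm\sqrt y\,p_1\pm\sqrt{1-y}\,p_2 .$$
They lie on the ellipsoid, and $\omega^\top\Sigma_J\omega=\sigma(y):=\mu_{\min}+(\mu_{\max}-\mu_{\min})y$. With $g=g_J(p_1)/\mu_{\max}$, formula (3.2) gives
$$\langle g,\overline\Pi_J(\omega)g\rangle=y/\sigma(y). \tag{3.3}$$

Fix $y_0\in(0,1)$. Let $y_0<\dots<y_n=1$ be the Chebyshev extremal points of $[y_0,1]$, and put
$$\kappa_i=\prod_{l\ne i}(y_i-y_l)^{-1},\qquad \beta=\sum_i\frac{|\kappa_i|}{\sigma(y_i)},\qquad \tau=\tau_n\Big(\frac{\sigma(1)}{\sigma(y_0)}\Big).$$
The $\kappa_i$ are divided-difference weights. They alternate in sign and annihilate polynomials of degree less than $n$.

Let $\pi_n$ be the normalized Chebyshev polynomial of $[\sigma(y_0),\sigma(1)]$. The function $(1-\pi_n(\sigma(y)))/\sigma(y)$ is a polynomial of degree $n-1$, so
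$$\sum_i\frac{\kappa_i}{\sigma(y_i)}=\sum_i\frac{\kappa_i\pi_n(\sigma(y_i))}{\sigma(y_i)}=\pm\tau\beta .$$
We change the signs of all $\kappa_i$, if necessary, to make this positive.

Give the point $y_i$ the weight $\kappa_i/y_i$, and give $y=0$ the weight $-\sum_i\kappa_i/y_i$. These weights annihilate polynomials of degree at most $n$. Divide each weight equally among its four directions, merging directions that coincide. This gives a finite set of directions with weights $c_\omega=c_{-\omega}$.

Averaging over the four signs turns a polynomial of degree at most $2n$ in $\omega$ into one of degree at most $n$ in $y$. Therefore
$$\sum_\omega c_\omega f(\omega)=0\qquad\text{if }\deg f\le2n. \tag{3.4}$$
By (3.3),
$$\sum_\omega c_\omega\langle g,\overline\Pi_J(\omega)g\rangle=\tau\beta,\qquad \sum_\omega|c_\omega|\langle g,\overline\Pi_J(\omega)g\rangle=\beta. \tag{3.5}$$

We next place these directions at many separated scales. Fix a small $\varepsilon>0$ and let $N=\lceil\varepsilon^{-2}\rceil$. In the rest of this section, $C$ may depend on the periodic data, on $y_0$, and on $n,m,q,R,\Lambda$. It does not depend on $\varepsilon$, on $L$, or on the maps $\Phi_i^s$. The symbol $o(1)$ refers to $L\to\infty$ with $\varepsilon$ fixed.

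Put $r_0=1$. For $k=1,\dots,N^n$, we choose first $t_k>0$ and then $r_k\in(0,r_{k-1})$ as follows. For every chosen direction $\omega$ and every $\xi$ with $|\xi-t_k\omega|<r_k$, we require $|\xi|\le\varepsilon$ and
$$\|\Pi_0(\eta+\xi)-\Pi_0(\eta)\|\le\varepsilon\qquad\text{for }|\eta|\ge r_{k-1}, \tag{3.6}$$
$$\|\Pi_j(\eta+\xi)-\overline\Pi_j(\omega)\|\le\varepsilon\qquad\text{for }|\eta|<r_k,\quad j\in\{0,J\}. \tag{3.7}$$
Such a choice is possible. By uniform continuity away from zero, (3.6) holds for all sufficiently small $\xi$. By (3.2), a small $t_k$ brings $\Pi_j(t_k\omega)$ within $\varepsilon/2$ of its limit. Continuity at the points $t_k\omega$ then provides $r_k$.

Let $B_{k,\omega}$ be the set of grid frequencies with $|\xi-t_k\omega|<r_k$. The radii do not depend on $L$, so for large $L$ each of these sets has cardinality of order $L^d$.

Let $e$ be the field equal to $L^{-d/2}g$ on every cell, and let $E_\xi$ multiply the cell $Y+z$ by $e^{i\xi\cdot z}$. The fields $E_\xi e$ are orthogonal for distinct grid frequencies and have norm $\|g\|$. Define
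$$Z=\frac1{N^n}\sum_{k=1}^{N^n}\sum_\omega\frac{c_\omega}{|B_{k,\omega}|}\sum_{\xi\in B_{k,\omega}}(E_\xi e)(E_\xi e)^* .$$
The symmetry $\omega\mapsto-\omega$ makes $Z$ a real symmetric operator on $\mathcal H$. With $|Z|=(Z^2)^{1/2}$, we have, for fixed $\varepsilon$,
$$\operatorname{tr}|Z|\le C,\qquad \|Z\|=O(L^{-d}). \tag{3.8}$$

In particular, a uniformly bounded perturbation of rank $O(L^{d-1})$ changes a trace against $Z$ by $o(1)$. Using (3.1), (3.5), and (3.7) with $\eta=0$, we get
$$\operatorname{tr}(Z\Pi_J)\ge\tau\beta-C\varepsilon-o(1),\qquad \operatorname{tr}(|Z|\Pi_J)\le\beta+C\varepsilon. \tag{3.9}$$

### 3.3. Linear methods

Consider a product
$$T=G_n\Theta G_{n-1}\cdots\Theta G_0 ,$$
where the $G_l$ are linear maps of range $R$ and norm at most $\Lambda$. We show that, uniformly over all such products,
$$|\operatorname{tr}(ZT)|\le C\varepsilon+o(1). \tag{3.10}$$

Replacing $\Pi_0$ by $\Pi_0^{\rm per}$ changes $T$ by a uniformly bounded operator of rank $O(L^{d-1})$. We may therefore assume in this subsection that $\Theta$ is built from $\Pi_0^{\rm per}$.

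Write $G_l^\xi=E_\xi^*G_lE_\xi$ and $\Theta^\xi=E_\xi^*\Theta E_\xi$. Then
$$\langle E_\xi e,TE_\xi e\rangle=\langle e,\psi_n\rangle,\qquad \psi_0=G_0^\xi e,\quad \psi_l=G_l^\xi\Theta^\xi\psi_{l-1}.$$
Each $G_l$ has at most $(2R+1)^d$ block diagonals, each of norm at most $\Lambda$. Conjugation multiplies them by phases within $\sqrt d\,R|\xi|$ of one. Thus, for $\xi\in B_{k,\omega}$,
$$\|G_l^\xi-G_l\|\le C\varepsilon. \tag{3.11}$$

For an interval of indices $I=\{k_1,\dots,k_2\}$, let $\Gamma_I^-$, $\Gamma_I$, and $\Gamma_I^+$ be the Fourier projections onto
$$|\eta|<r_{k_2},\qquad r_{k_2}\le|\eta|<r_{k_1-1},\qquad |\eta|\ge r_{k_1-1},$$
respectively. Let $\overline\Theta(\omega)$ apply $\overline\Pi_0(\omega)$ on each cell to the first $m$ fields and leave the others unchanged. Put
$$\Theta_I(\omega)=\overline\Theta(\omega)\Gamma_I^-+\Theta\,\Gamma_I^+ .$$
On the ellipsoid, this operator has norm at most one and is a quadratic polynomial in $\omega$.

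The symbol of $\Theta^\xi$ is that of $\Theta$ shifted by $\xi$. Hence (3.6) and (3.7) give, for $k\in I$, $\xi\in B_{k,\omega}$, and every $\varphi$,
$$\|(\Theta^\xi-\Theta_I(\omega))\varphi\|\le\varepsilon\|\varphi\|+\|\Gamma_I\varphi\|. \tag{3.12}$$

To make the last term small on average, we use nested intervals. Split $\{1,\dots,N^n\}$ into $N$ equal intervals, split each of these into $N$ equal intervals, and continue. Let $I_l(k)$ be the resulting interval of length $N^{n-l}$ that contains $k$. Define
$$\varphi_0=G_0e,\qquad \varphi_l(k,\omega)=G_l\,\Theta_{I_l(k)}(\omega)\,\varphi_{l-1}(k,\omega).$$
These vectors have norm at most $C$.

The vector $\varphi_{l-1}(k,\omega)$ depends on $k$ only through $I_{l-1}(k)$. The $N$ subintervals of $I_{l-1}(k)$ have mutually orthogonal projections $\Gamma_I$. The Cauchy–Schwarz inequality therefore gives
$$\frac1{N^n}\sum_k\|\Gamma_{I_l(k)}\varphi_{l-1}(k,\omega)\|\le\frac C{\sqrt N}\le C\varepsilon. \tag{3.13}$$

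By (3.11) and (3.12), we have $\|\psi_0-\varphi_0\|\le C\varepsilon$ and
$$\|\psi_l-\varphi_l\|\le\Lambda\|\psi_{l-1}-\varphi_{l-1}\|+C\varepsilon+\Lambda\|\Gamma_{I_l(k)}\varphi_{l-1}\|.$$
Iterating this inequality and using (3.13), we obtain for each $\omega$
$$\frac1{N^n}\sum_k\max_{\xi\in B_{k,\omega}}\big|\langle E_\xi e,TE_\xi e\rangle-\langle e,\varphi_n(k,\omega)\rangle\big|\le C\varepsilon .$$

For fixed $k$, the function $\langle e,\varphi_n(k,\omega)\rangle$ is a polynomial of degree at most $2n$ in $\omega$. By (3.4), its sum against the weights $c_\omega$ vanishes. This proves (3.10).

### 3.4. Nonlinear methods

Let $W$ be a standard Gaussian vector in $\mathcal H$, and set
$$F=|Z|^{1/2}W,\qquad F'=\operatorname{sign}(Z)F,\qquad X_s=\langle F',\Psi_s(F)\rangle .$$
We claim that
$$\mathbb E\max_{s\in\mathcal S}X_s\le C\varepsilon+o(1). \tag{3.14}$$

It suffices to prove this for smooth maps. Indeed, for fixed $L$ we may convolve each $\Phi_i^s$ with a mollifier on its finite-dimensional domain and subtract the value at zero. This preserves the range and the Lipschitz constant. The compositions converge uniformly as the mollifier shrinks, so the expectations in (3.14) converge.

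For smooth maps, the chain rule shows that each derivative $D\Psi_s(F)$ is a product of the form considered in Section 3.3. Gaussian integration by parts and (3.10) yield
$$\mathbb EX_s=\mathbb E\operatorname{tr}\big(Z\,D\Psi_s(F)\big)\le C\varepsilon+o(1), \tag{3.15}$$
uniformly in $s$.

To control the maximum, we use the Maurey–Pisier inequality [17]. For a smooth integrable function $X$ of a standard Gaussian vector and real $t$, it states that
$$\mathbb Ee^{t(X-\mathbb EX)}\le\mathbb E\exp\big(\pi^2t^2\|\nabla X\|^2/8\big).$$
In our case $\|\nabla_WX_s\|\le2\Lambda^{n+1}\|Z\|^{1/2}\|F\|$. Diagonalizing $|Z|$ also shows that
$$\mathbb Ee^{\lambda\|F\|^2}\le e^{2\lambda\operatorname{tr}|Z|}\qquad\text{if }0\le\lambda\|Z\|\le\tfrac14 .$$

Take $t=\varepsilon/\|Z\|$. For sufficiently small $\varepsilon$, these two inequalities give $\mathbb Ee^{t(X_s-\mathbb EX_s)}\le e^{C\varepsilon t}$. Summing over $s$ and applying Jensen's inequality, we find
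$$\mathbb E\max_s(X_s-\mathbb EX_s)\le C\varepsilon+\frac{\|Z\|\ln|\mathcal S|}{\varepsilon}=C\varepsilon+o(1),$$
where the last step uses (3.8). Together with (3.15), this proves (3.14).

We now apply the original method to $F$. Its error field $\Pi_JF-\nabla\hat u$ lies in $\nabla V_J$ and has norm at most $\theta_L\|\Pi_JF\|$. Hence, for every value of $W$,
$$\langle F',\Pi_JF\rangle\le\theta_L\|\Pi_JF'\|\,\|\Pi_JF\|+\max_sX_s .$$
The left side has expectation $\operatorname{tr}(Z\Pi_J)$. Both $\|\Pi_JF\|^2$ and $\|\Pi_JF'\|^2$ have expectation $\operatorname{tr}(|Z|\Pi_J)$. By the Cauchy–Schwarz inequality, (3.9), and (3.14),
$$\tau\beta\le\theta_L(\beta+C\varepsilon)+C\varepsilon+o(1).$$
Letting $L\to\infty$, then $\varepsilon\to0$, and finally $y_0\to0$ proves our main result.

**Theorem 3.1.** *Consider any periodic problem of Section 2, with $K$ defined by (2.1)–(2.2). Every local method with $n$ rounds of exact Galerkin solves, in the sense of Definition 2.1, satisfies*
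$$\liminf_{L\to\infty}\theta_L\ge\tau_n(K).$$
*In particular, if $K>1$ and $0<\theta<1$, a guarantee $\theta_L\le\theta$ for all $L$ requires*
$$n\ge\frac{\operatorname{arcosh}(1/\theta)}{\ln(1/\rho)}\ge\frac{\sqrt K-1}{2}\,\ln\frac1\theta . \tag{3.16}$$

The bound does not depend on the range, the Lipschitz constant, the memory, or the number of right-hand sides per round. An exact solver meets every tolerance. The bound therefore also applies to any guarantee that assumes only a tolerance for the solver, as the guarantees in [1] do.

## 4. Attaining the bound with approximate solves

We use a cycle that smooths only on the finest level. Let $\bar\lambda\ge\|A\|$ be independent of $L$, and put
$$S=I-A/\bar\lambda,\qquad Q=PA_0^{-1}P^\top A .$$
The cycle performs $\nu$ Richardson steps, adds the coarsest-level correction multiplied by $1/\mu_{\max}$, and performs $\nu$ further Richardson steps. With an exact solve, its error propagation matrix is
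$$E=S^\nu(I-Q/\mu_{\max})S^\nu .$$

Appendix A proves that, for each $\delta>0$, there is a constant $C_\delta$ independent of $L$ such that all $w\in V_J$ satisfy
$$\begin{aligned}\|w\|_A&\le(\mu_{\min}^{-1/2}+\delta)\|Qw\|_A+C_\delta\|Aw\|_2,\\ \|Qw\|_A&\le(\mu_{\max}^{1/2}+\delta)\|w\|_A+C_\delta\|Aw\|_2.\end{aligned} \tag{4.1}$$

Take $w=S^\nu v$ with $\|v\|_A=1$. Then $\|Qw\|_A\le\|w\|_A\le1$ and $\|Aw\|_2^2\le\bar\lambda/(2\nu)$. Given $\varepsilon\in(0,1/K)$, we can choose first $\delta$ and then $\nu$ so that (4.1) implies
$$K^{-1}\|w\|_A^2-\varepsilon\le\|Qw\|_A^2/\mu_{\max}\le\|w\|_A^2+\varepsilon .$$
The matrix $I-E$ is $A$-selfadjoint, and
$$\big((I-E)v,v\big)_A=1-\|w\|_A^2+\|Qw\|_A^2/\mu_{\max}.$$
Its spectrum therefore lies in $[K^{-1}-\varepsilon,1+\varepsilon]$ for every $L$.

Apply $n$ steps of Chebyshev acceleration for this interval, starting from zero. This is a local method with $n$ rounds, $m=1$, and $|\mathcal S|=1$. Its error is at most
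$$\tau_n\Big(\frac{1+\varepsilon}{K^{-1}-\varepsilon}\Big),$$
which tends to $\tau_n(K)$ as $\varepsilon\to0$.

Now replace each exact coarsest-level solution $v_0$ by an arbitrary $v_{0,\rm in}$ satisfying
$$\|v_0-v_{0,\rm in}\|_{A_0}\le\gamma\|v_0\|_{A_0}. \tag{4.2}$$
We argue as in [1, Section 3]. Since $S$ and $Q$ do not increase the energy norm, the result of one cycle changes by at most $\gamma/\mu_{\max}$ times the current error. The coefficients of the Chebyshev recurrence and the bound on $\|E\|_A$ are independent of $L$. By induction over the $n$ steps, the final approximation changes by $O(\gamma)\|u\|_A$, uniformly in $L$. This answers the second question of Section 2.3.

**Theorem 4.1.** *Consider any periodic problem of Section 2. For every $n\ge1$ and $\theta>\tau_n(K)$, there are $\nu$ and $\gamma>0$, independent of $L$, such that $n$ accelerated cycles with solves satisfying (4.2) give $\|u-\hat u\|_A\le\theta\|u\|_A$. Consequently,*
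$$\inf_{\text{local methods with $n$ rounds}}\ \sup_L\ \theta_L=\tau_n(K).$$

Since $\tau_n(K)\le2\rho^n$, restarting gives any average convergence factor greater than $\rho$, with a tolerance $\gamma$ that does not depend on the final accuracy. By Theorem 3.1, no local method with exact solves guarantees a factor below $\rho$ uniformly in $L$.

## 5. Effects of coefficient jumps

We estimate $K$ for the example of Section 2.3, with $J\ge1$. Put $\ell_J=J$ for $d=2$ and $\ell_J=2^J$ for $d=3$. Let $p=(1,\dots,1)$, and let $p'$ be the difference of the first two coordinate vectors. In this section, the constants $c,C>0$ depend only on $d$.

We begin with $p'$. Since $a\ge1$, we have $p'^\top\Sigma_Jp'\ge2$. Consider the level-$0$ function whose value at each node is the integer nearest to $x_1-x_2$. It differs from $p'\cdot x$ by a periodic function and is constant on every highly conducting cube. Hence $p'^\top\Sigma_0p'\le C$.

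Next, a function of the form $p\cdot x+\chi$ with periodic $\chi$ increases by $d$ along the main diagonal of $Y$. It therefore increases by at least $d/3$ across one of the three highly conducting cubes. On level $0$, this forces $p^\top\Sigma_0p\ge c\alpha$.

On level $J$, each cube carries a function that equals one at a corner, equals zero at the opposite corner, and has Dirichlet integral at most $C/\ell_J$. For $d=3$, take the nodal basis function. For $d=2$, take the interpolant of
$$1-\frac{\ln(1+2^Jr)}{\ln(1+2^J)},$$
where $r$ is the distance to the corner divided by the length of the diagonal.

The highly conducting cubes, including their periodic copies, meet only at such opposite corners. We can thus match the values of $p\cdot x$ at the contact points with energy at most $C\alpha/\ell_J$ inside these cubes. At all nodes outside them we use the values of $p\cdot x$. This gives
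$$p^\top\Sigma_Jp\le C\alpha/\ell_J+C_J,$$
where $C_J$ is independent of $\alpha$.

Finally,
$$K\ge\frac{p^\top\Sigma_0p}{p^\top\Sigma_Jp}\cdot\frac{p'^\top\Sigma_Jp'}{p'^\top\Sigma_0p'},$$
so $K\ge c\ell_J$ once $\alpha\ge\ell_JC_J$. Inserting this in (3.16) gives the following.

**Corollary 5.1.** *Consider the example of Section 2.3, with $\alpha$ sufficiently large depending on $J$. A local method that guarantees relative error $\theta\in(0,1)$ for all $L$ needs at least*
$$\tfrac12\big(c\sqrt J-1\big)\ln\frac1\theta\quad(d=2),\qquad \tfrac12\big(c\,2^{J/2}-1\big)\ln\frac1\theta\quad(d=3)$$
*rounds of Galerkin solves. This holds even if $m,q,R,\Lambda$ depend on $J$ and $\alpha$.*

Point contacts are known to slow down particular multilevel preconditioners [18, 19]. The corollary shows that, for large coarsest-level problems with the Galerkin matrix, no choice of stable local smoother removes this effect.

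## 6. Effects of the range for the Poisson problem

If $K=1$, Theorem 4.1 shows that one solve suffices for any prescribed accuracy, provided the range is large enough. We now quantify the dependence on the range for the Poisson problem. Here our lower bound needs linearity and translation invariance.

Let $d=2$ and $a=1$. Use uniform right triangulations of widths $1$ on level $0$ and $h=2^{-J}\le\frac12$ on level $J$. Both $A$ and $A_0$ have the five-point stencil with entries $4$ and $-1$.

A *stencil method* starts from $b$ and keeps a finite list of grid vectors. It performs $n+1$ linear stages. Between consecutive stages, it applies $A_0^{-1}$ to any number of coarsest-level vectors. On inputs supported farther than $2R$ from $\partial\Omega$, each stage must agree with an operator on the infinite grids that commutes with integer shifts and only couples nodes within maximum-norm distance $R$. The stencil weights may depend on $b$ in any way and need not be bounded.

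### 6.1. Lower bound

We construct a right-hand side for which no coarsest-level solve has a long-range effect. Let $D$ be the five-point operator with unit step, acting on functions of any level. Put $N=4n+1$ and $\varrho=NR$. Assume $L\ge64nR$, and place the origin at a central coarse node.

The function $\vartheta(t)=(2/h)\arcsin(\sinh(ht/2))$ is analytic for $|t|\le1$. It satisfies $|\vartheta(t)|\le2|t|$ there, and $\vartheta(t)=t+h^2t^3/12+O(t^5)$. The fine-level stencil annihilates $\exp(tx_1+i\vartheta(t)x_2)$. It therefore annihilates the polynomial
$$f(x)=\operatorname{Re}\frac{d^N}{dt^N}\exp\big(tx_1+i\vartheta(t)x_2\big)\Big|_{t=0}.$$
The operator $D$ multiplies the exponential by
$$4-2\cosh t-2\cos\vartheta(t)=-\tfrac16(1-h^2)t^4+O(t^6).$$
Consequently,
$$D^nf=N!\,\big(-\tfrac16(1-h^2)\big)^nx_1 . \tag{6.1}$$

Convolve the indicator of $[-5\varrho/2,5\varrho/2]$ with $N$ copies of the uniform density on $[-R/2,R/2]$, and let $\chi$ be the tensor square of the result. Then $\chi=1$ for $|x|_\infty\le2\varrho$ and $\chi=0$ for $|x|_\infty\ge3\varrho$. Its partial derivatives of order $l\le N$ are bounded by $(2/R)^l$.

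Set $w=\chi f$, and let $u$ be the fine-level interpolant of $D^nw$. Then $b=D^nAw$, and $Aw$ vanishes for $|x|_\infty\le2\varrho-1$.

Each stage commutes with $D$. Moreover, $A_0^{-1}Dv=v$ for coarse vectors $v$ supported away from the boundary. By induction, after round $i$ every vector of the method has the form $D^{n-i}MAw$, where $M$ commutes with integer shifts and has range at most $i(R+1)$. All supports remain in $|x|_\infty\le4\varrho$, so the boundary plays no role. The output is obtained from $Aw$ by an operator of range at most $n(R+1)+R\le\varrho-2$.

It follows that $\hat u=0$ for $|x|_\infty\le\varrho$, whatever the stencil weights are. By (6.1),
$$\|u-\hat u\|_A\ge\varrho\,N!\,8^{-n}.$$

It remains to bound $\|u\|_A$. Cauchy's estimate on $|t|=1/R$ and the product rule bound the partial derivatives of $w$ of order $l\le N$ by $N!\,R^Ne^{9N}(4/R)^l$. Second differences are bounded by second derivatives. Taking $l=2n+1$, we get
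$$\|u\|_A\le C^n\varrho\,N!\,R^{2n}.$$
The relative error is therefore at least $(c/R^2)^n$.

### 6.2. Upper bound

The matching estimate is the standard one for polynomial smoothing; see [20]. For an integer $R\ge4$, let $\nu=(R-3)/(2h)$. Define a polynomial $s_\nu$ of degree $\nu$ by
$$s_\nu(8\sin^2\phi)=\frac{\sin((2\nu+1)\phi)}{(2\nu+1)\sin\phi}.$$
Then $s_\nu(0)=1$. On $[0,8]$ we have $|s_\nu(\lambda)|\le1$ and $\sqrt\lambda\,|s_\nu(\lambda)|\le\sqrt8/(2\nu+1)$.

The Aubin–Nitsche estimate on the square gives $\|(I-Q)v\|_A\le Ch^{-1}\|Av\|_2$, with $C$ independent of $L$ and $J$. Hence
$$\|s_\nu(A)(I-Q)s_\nu(A)\|_A=\|(I-Q)s_\nu(A)\|_A^2\le C/R^2 .$$
The work between two solves has range at most $2\nu h+3=R$. A solve satisfying (4.2) adds at most $\gamma$ to the contraction factor. Combining the two estimates, we arrive at the following result.

**Theorem 6.1.** *There are absolute constants $c,C>0$ with the following property. Consider the two-dimensional Poisson problem above, with $J\ge1$, $n\ge1$, an integer $R\ge4$, and $L\ge64nR$. There is a right-hand side for which every stencil method of range $R$ with $n$ rounds of exact solves has relative energy error at least*
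$$(c/R^2)^n .$$
*For every right-hand side, $n$ cycles of Section 6.2 with solves satisfying (4.2) give relative energy error at most*
$$(C/R^2+\gamma)^n .$$

Within this class, the tolerance $\gamma=R^{-2}$ is therefore as good as exact solving, up to a constant factor per round.

## 7. Conclusions and open problems

For periodic diffusion problems with $K>1$, we have determined to within one round the number of Galerkin coarsest-level solves that a local method needs for a guarantee uniform in the problem size. This number is computable from the cell problems (2.1). Nonlinearity, memory, and additional right-hand sides do not lower it, and approximate solves are sufficient. To do better, a method must leave the class considered here, for example by changing the coarsest-level matrix as in [9, 10, 11].

Theorem 3.1 is asymptotic, and its proof uses very large values of $L$. A useful bound for moderate $L$ remains open. We also do not know whether Theorem 6.1 extends to nonlinear or spatially varying methods with one right-hand side per round. Random coefficients and nonsymmetric problems are not covered by our analysis.

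## Appendix A. Derivation of inequalities (4.1)

Let $\{i,j\}=\{0,J\}$, and suppose that $\Sigma_j\preceq\lambda\Sigma_i$. We show that for each $\delta>0$ and $u\in V_i$ there is $v\in V_j$ with
$$\|v\|_A\le(\sqrt\lambda+\delta)\|u\|_A,\qquad \|u-v\|_{L^2}\le C_\delta\|u\|_A. \tag{A.1}$$

This implies (4.1). Indeed, for $w\in V_J$,
$$(w,u)_A\le(w,v)_A+C\|Aw\|_2\|u-v\|_{L^2}.$$
Take the supremum over $u\in V_i$ with $\|u\|_A=1$. The choice $i=J$, $\lambda=1/\mu_{\min}$ gives the first inequality in (4.1). The choice $i=0$, $\lambda=\mu_{\max}$ gives the second.

To prove (A.1), fix a large integer $\ell$. Constants written as $C$ are independent of $\ell$ and $L$.

**Cutting off at the boundary.** Let $r(x)=\operatorname{dist}(x,\partial\Omega)$ and
$$\eta=\min\big\{1,\ \ell^{-1}\max\{0,\ln(r/(4\ell))\}\big\}.$$
Let $\tilde u$ be the level-$i$ interpolant of $\eta u$, extended by zero. It vanishes where $r\le3\ell$.

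On each simplex, subtract a nodal value from $\eta$ and use an inverse inequality together with $|\nabla\eta|\le1/(\ell r)$. This gives
$$\|\tilde u\|_A\le\|u\|_A+C\ell^{-1}\|u/r\|_{L^2}.$$
Hardy's inequality on a convex domain states that $\|u/r\|_{L^2}\le2\|\nabla u\|_{L^2}$. Since also $\eta=1$ for $r\ge4\ell e^\ell$, we obtain
$$\|\tilde u\|_A\le(1+C/\ell)\|u\|_A,\qquad \|u-\tilde u\|_{L^2}\le C_\ell\|u\|_A .$$

**Averaging.** Let $\bar u$ be the average of $\tilde u(\cdot+z)$ over $z\in\{0,\dots,\ell-1\}^d$. Put $\Delta_l=\bar u(\cdot+e_l)-\bar u$, where $e_l$ is the $l$th coordinate vector. Periodicity of $a$ and telescoping give
$$\|\bar u\|_A\le\|\tilde u\|_A,\qquad \|\Delta_l\|_A\le\frac2\ell\|\tilde u\|_A,\qquad \|\bar u-\tilde u\|_{L^2}\le C\ell\|\tilde u\|_A .$$

**Changing the corrector.** For $z\in\mathbb Z^d$, let $p(z)=(\Delta_1(z),\dots,\Delta_d(z))$. Let $\chi_p$ be the level-$j$ minimizer in (2.1), normalized by $\chi_p(0)=0$, and set
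$$v^z(x)=\bar u(z)+p(z)\cdot(x-z)+\chi_{p(z)}(x).$$
Define $v$ to agree with $v^z$ at the level-$j$ nodes of $z+[0,1)^d$. Then $v\in V_j$, because $\bar u$ vanishes near the boundary. Also, $\|v-\bar u\|_{L^2}\le C\|\bar u\|_A$.

Let $u^z$ be the level-$i$ function that agrees with $\bar u$ at the level-$i$ nodes of $z+[0,1)^d$ and differs from $p(z)\cdot x$ by a periodic function. By (2.1),
$$\int_{Y+z}a|\nabla v^z|^2=p(z)^\top\Sigma_jp(z)\le\lambda\int_{Y+z}a|\nabla u^z|^2. \tag{A.2}$$

Each remaining node of the closed cell has the form $x+z'$, where $x$ is a node of the half-open cell and $z'\in\{0,1\}^d$. At such a node,
$$(\bar u-u^z)(x+z')=\bar u(x+z')-\bar u(x)-p(z)\cdot z'.$$
With $\tilde p=p(z+z')-p(z)$, we similarly have
$$(v-v^z)(x+z')=\bar u(z+z')-\bar u(z)-p(z)\cdot z'+\tilde p\cdot(x-z)+\chi_{\tilde p}(x).$$
Both expressions are bounded by a constant times the sum of the oscillations of the $\Delta_l$ on $Y+z$. Equivalence of norms on one cell therefore yields
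$$\sum_z\int_{Y+z}a\big(|\nabla(\bar u-u^z)|^2+|\nabla(v-v^z)|^2\big)\le C\sum_l\|\Delta_l\|_A^2\le\frac C{\ell^2}\|u\|_A^2 .$$

Combining this with (A.2) and the triangle inequality gives $\|v\|_A\le(\sqrt\lambda+C/\ell)\|u\|_A$. Choosing $\ell\ge C/\delta$ and adding the three $L^2$ estimates proves (A.1).
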